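# THE ORDER OF CORRELATIONS NEEDED FOR EFFICIENT SEPARATION OF GAUSSIAN SOURCES BY ONE EIGENVALUE DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how high the order of time-delayed correlation matrices must be if the eigenvectors of one linear combination of them are to separate $n$ sources with optimal asymptotic accuracy. The mixing is orthogonal, and the sources are independent, stationary and Gaussian, with spectra bounded above and away from zero. The delays are arbitrary integers, and the coefficients may depend on the spectra. If the autocorrelation functions differ at nonzero delays, order $2n-2$ always suffices to approach the Cramér–Rao bound. At every lower even order the worst-case loss of efficiency is infinite. If those functions are linearly independent, the same transition occurs at order $\min(6,2n-2)$. For matrices that are unbiased by white noise, compared with the bound for unknown noise covariance, the exact worst-case order is $4n-6$. We also construct almost white moving average sources for which order $2N+2$ loses a factor of at least $c\,(n/(N+1))^4$ on some pair of sources.

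## 1. INTRODUCTION

A single symmetric eigenvalue decomposition (EVD) is among the cheapest tools for blind source separation, and it has no spurious local optima. This makes it attractive for biomedical and other recordings with many channels, provided that it does not waste data.

We observe

$$z(k)=As(k),\tag{1}$$

where $A$ is an unknown orthogonal $n\times n$ matrix, $n\ge2$. Throughout, the sources $s_i$ are independent, zero mean, stationary Gaussian sequences. Their spectral densities $f_i$ lie between two positive constants, and $r_i(p)=E\{s_i(k)s_i(k-p)\}$. We always assume the first of the following conditions:

- **(DAF)** the sequences $(r_i(p))_{p\ge1}$ are pairwise different;
- **(LIAF)** these sequences are linearly independent.

Georgiev and Cichocki [5] introduced such conditions for every even order $2N+2$. They showed that $A$ can be read from the eigenvectors of a linear combination $Z(b)$ of correlation matrices of that order. We ask how accurate this method can be made.

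Higher moments of Gaussian sources contain no new information, but we show that they can improve the accuracy of one EVD by an arbitrarily large factor. At second order, all pairs of sources must share one frequency filter. At order $2N+2$, the filter of a pair is a polynomial of degree $N$ in its two spectra. Efficiency thus becomes an interpolation problem, which we solve in Theorems 1 and 2. The table gives the least order at which, for all sources satisfying the condition, suitable coefficients come arbitrarily close to the relevant Cramér–Rao bound.

| Condition | Arbitrary delays | Distinct delays (unbiased by white noise) |
|---|---|---|
| (DAF) | $2n-2$ | $4n-6$ |
| (LIAF) | $\min(6,2n-2)$ | $\min(6,2n-2)$ |

We allow all integer delays and include the lower even orders, whereas [5] sums over positive delays at one order. Our lower bounds therefore cover the matrices of [5]. Our constructions use the larger class, with coefficients that depend on the spectra but not on $A$.

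Separation by the EVD of a delayed covariance matrix goes back to Tong et al. [13]. Joint diagonalization of several such matrices was proposed by Belouchrani et al. [3], and its limiting distribution was studied by Miettinen et al. [10]. Asymptotically efficient iterative methods are due to Pham and Garat [11] and Tichavský and Yeredor [12], among others. The closest work is that of Yeredor [14, 15], who computed and optimized the error of one generalized EVD of second order matrices. We regard the case $n=2$ of Theorem 1 as essentially known from that work. He and Kressner [7] bound the error of a random linear combination, and Beltrán et al. [4] prove that pencil-based tensor decomposition is numerically unstable.

To our knowledge, the dependence of the attainable accuracy on the order has not been determined before. Our lower bounds hold for every choice of coefficients and any number of delays.

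## 2. ACCURACY OF ONE EIGENVALUE DECOMPOSITION

We write $\int$ for the mean over $[-\pi,\pi]$ and $\langle\phi,\psi\rangle=\int\phi\psi$, so that $r_i(p)=\int f_i\cos p\omega$. Put $\kappa=\max_i\sup f_i/\min_i\inf f_i$ and $\operatorname{sym}X=(X+X^T)/2$.

With $z_p=z(k-p)$, define for $\mathbf p\in\mathbb Z^{2\nu+1}$

$$M_{\mathbf p}(k)=z_0z_{p_1}^T\,z_{p_2}z_{p_3}^T\cdots z_{p_{2\nu}}z_{p_{2\nu+1}}^T .$$

A *weight of order* $2N+2$ is a finitely supported real function $b$ on $\bigcup_{\nu=0}^N\mathbb Z^{2\nu+1}$. Set

$$F(k)=\operatorname{sym}\sum_{\mathbf p}b(\mathbf p)M_{\mathbf p}(k),\qquad Z(b)=EF(k),\qquad \hat Z(b)=\frac1T\sum_{k=1}^TF(k).$$

The weight is *robust* if $0,p_1,\dots,p_{2\nu+1}$ are distinct whenever $b(\mathbf p)\ne0$. Independent zero mean i.i.d. noise then leaves $Z(b)$ unchanged [5, Remark 4].

The matrix $A$ acts on $F$ by conjugation, so we take $A=I$. Changing the sign of one source preserves the law of $s$. Hence $Z(b)=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$.

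The entries of $F$ are even polynomials in a Gaussian sequence with square summable covariances. They therefore obey the central limit theorem [1, Theorem 4], with variances $\sigma_{ij}^2=\lim T\operatorname{Var}\hat Z_{ij}$. Suppose that the $\lambda_i$ are distinct. The suitably ordered and signed eigenvector matrix of $\hat Z$ has off-diagonal entries $\hat Z_{ij}/(\lambda_j-\lambda_i)+O_P(1/T)$. Thus the cross-talk between sources $i$ and $j$ has asymptotic variance $V_{ij}(b)/T$, where

$$V_{ij}(b)=\sigma_{ij}^2/(\lambda_i-\lambda_j)^2 .$$

By Whittle's formula, the Fisher information per sample for a rotation in the $(i,j)$ plane is $I_{ij}$ below. It drops to $I^\circ_{ij}$ when the covariance matrix of a white component of $z$ is treated as an unknown parameter:

$$I_{ij}=\int\frac{(f_i-f_j)^2}{f_if_j},\qquad I^\circ_{ij}=\min_{c\in\mathbb R}\int\frac{(f_i-f_j-c)^2}{f_if_j}.\tag{2}$$

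We define the *losses*

$$\rho_N=\inf_b\max_{i<j}I_{ij}V_{ij}(b),\qquad \rho_N^\circ=\inf_{b\ \mathrm{robust}}\max_{i<j}I^\circ_{ij}V_{ij}(b).$$

Both are evaluated in model (1), over weights of order $2N+2$ with distinct eigenvalues. They are nonincreasing in $N$ and unchanged when all spectra are multiplied by one constant.

We treat the two cases together and drop the superscript when an argument applies to both. Let $\mathcal H$ be the space of even real $L^2$ functions in the general case, and its zero mean subspace in the robust case. Let $x_i$ be the orthogonal projection of $f_i$ on $\mathcal H$. These points are distinct by (DAF). Put

$$\|\phi\|_{ij}^2=\int\phi^2f_if_j,\qquad \phi_{ij}=\frac{f_i-f_j-c}{f_if_j}\in\mathcal H,$$

where $c=0$ in the general case and $c$ is the minimizer in (2) in the robust case. For $\psi\in\mathcal H$ we have $\int\psi\phi_{ij}f_if_j=\langle\psi,x_i-x_j\rangle$, and $\|\phi_{ij}\|^2_{ij}=I_{ij}$. Consequently

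$$\|\psi\|_{ij}^2=I_{ij}^{-1}+\|\psi-\phi_{ij}/I_{ij}\|_{ij}^2\quad\text{if }\langle\psi,x_i-x_j\rangle=1.\tag{3}$$

**Lemma 1.** *For each weight of order $2N+2$ there are $B_{ij}=B_{ji}\in\mathcal H$, $i\ne j$, such that*

$$\lambda_i-\lambda_j=\langle B_{ij},f_i-f_j\rangle,\qquad \sigma_{ij}^2\ge\|B_{ij}\|_{ij}^2 .\tag{4}$$

*Moreover, $B_{ij}=P(f_i,f_j)$, where $P$ is an $\mathcal H$-valued polynomial of total degree at most $N$ in finitely many Fourier coefficients of its arguments. It may depend on $b$ and on the whole family of spectra, but not on the pair $(i,j)$.*

**Proof.** We use Wick's expansion [8, Chapter 3]. A product of centered jointly Gaussian variables is a sum over partial pairings. Each term is the product of the covariances of the pairs and the Wick product of the unpaired variables. Wick products of different degrees are orthogonal. Apply this to

$$(M_{\mathbf p})_{ij}=\sum_{l_1,\dots,l_\nu}s_i(k)\Big[\prod_{a=1}^{\nu}s_{l_a}(k-p_{2a-1})s_{l_a}(k-p_{2a})\Big]s_j(k-p_{2\nu+1}).$$

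Number the factors $0,\dots,2\nu+1$, and fix a pairing that leaves two of them unpaired. Join the paired positions by edges, and also join $2a-1$ to $2a$ for each $a$. This graph consists of cycles and exactly two paths, which may be single vertices.

In a nonzero term the source index is constant on each component. Since $i\ne j$, positions $0$ and $2\nu+1$ lie on different paths, each ending at an unpaired position. The paths contribute values of $r_i$ and $r_j$, at most $\nu$ in total. Each cycle is summed over its index and contributes a number independent of $(i,j)$.

The part of $F_{ij}$ of Wick degree two is therefore

$$\sum_{u,v}c_{ij}(u,v)s_i(k-u)s_j(k-v),\tag{5}$$

where $c_{ij}(u,v)$ is a polynomial of degree at most $N$ in $(r_i,r_j)$, the same for all pairs. Put $B_{ij}=\sum c_{ij}(u,v)\cos((u-v)\omega)$. The symmetry of $F$ gives $B_{ij}=B_{ji}$. For a robust weight $c_{ij}(u,u)=0$, so $\int B_{ij}=0$.

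By Parseval's identity, the autocovariances of (5) sum to

$$\int\Big|\sum_{u,v} c_{ij}(u,v)e^{\mathrm i(u-v)\omega}\Big|^2f_if_j\ \ge\ \|B_{ij}\|_{ij}^2 .\tag{6}$$

The other Wick degrees can only increase $\sigma_{ij}^2$.

Finally, rotate the sources in the $(i,j)$ plane through an angle $\theta$. Then $EF_{ij}=(\lambda_i-\lambda_j)\sin\theta\cos\theta$. The cross-covariance of components $i$ and $j$ becomes $(r_i-r_j)\sin\theta\cos\theta$, and all other covariances change by $O(\theta^2)$. Differentiating the sum over complete pairings at $\theta=0$ gives

$$\lambda_i-\lambda_j=\sum_{u,v} c_{ij}(u,v)\,[r_i(u-v)-r_j(u-v)],$$

which is the identity in (4). ∎

By (3) and (4), both losses are at least 1. Also, along any sequence of weights,

$$I_{ij}V_{ij}\to1\quad\text{implies}\quad B_{ij}/(\lambda_i-\lambda_j)\to\phi_{ij}/I_{ij}\ \text{ in }L^2.\tag{7}$$

For the converse direction, call an affine function $\alpha(x)=\langle\nabla\alpha,x\rangle+c$ with $\nabla\alpha\in\mathcal H$ a *form*. A *noncommutative polynomial* of degree at most $d$ is a formal linear combination $w$ of ordered products of at most $d$ forms. Define $w(i)\in\mathbb R$ and $D_{ij}w\in\mathcal H$ by linearity and the rules

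$$\alpha(i)=\alpha(x_i),\qquad D_{ij}\alpha=\nabla\alpha,$$

$$(vw)(i)=v(i)w(i),\qquad D_{ij}(vw)=v(i)D_{ij}w+w(j)D_{ij}v .$$

The *data* $(q,B)$ of $w$ are $q_i=w(i)$ and $B_{ij}=(D_{ij}w+D_{ji}w)/2$, $i\ne j$. Induction on the degree gives

$$B_{ij}=B_{ji}\in\mathcal H,\qquad\langle B_{ij},x_i-x_j\rangle=q_i-q_j .\tag{8}$$

This is the identity that defines discrete gradients [6]. We call any $(q,B)$ satisfying (8) *admissible*. Let $\mathcal W_d$ be the linear space of data of noncommutative polynomials of degree at most $d$.

**Lemma 2.** *Let $(q,B)\in\mathcal W_{N+1}$ have distinct $q_i$. There is a sequence of weights of order $2N+2$, robust in the robust case, along which $V_{ij}\to\|B_{ij}\|_{ij}^2/(q_i-q_j)^2$ for all pairs.*

**Proof.** The data depend continuously on the gradients of the forms. We may therefore assume that all gradients are cosine polynomials in $\mathcal H$, of degree at most $L$. For $\phi=\sum_{p=0}^L\beta_p\cos p\omega$ put $X[\phi](k)=\sum_p\beta_p\operatorname{sym}(z_0z_p^T)$. Its mean is $\operatorname{diag}\langle\phi,x_i\rangle$.

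In each product $\alpha_1\cdots\alpha_d$, replace $\alpha_a$ by the matrix

$$\alpha_a(0)I+\frac1K\sum_{u=1}^K X[\nabla\alpha_a]\big(k-u-a(K+L)\big)=\Lambda_a+E_a(k),$$

where $\Lambda_a=\operatorname{diag}(\alpha_a(x_i))$. Sum the products and symmetrize. The result is a multiple of $I$ plus a combination of time shifts of matrices $\operatorname{sym}M_{\mathbf p}$ of order at most $2N+2$. Dropping the multiple of $I$ and undoing the shifts gives a weight with the same $\sigma_{ij}$, $i\ne j$, and the same eigenvalue differences. Different factors use disjoint time windows. In the robust case also $\beta_0=0$, so the weight is robust.

Expand in the $E_a$. The constant term is $\operatorname{diag}(q_i)$. Up to boundary terms, the $(i,j)$ entry of the linear term has the same time sum as $X[B_{ij}]_{ij}$. By the left side of (6), its asymptotic variance is $\|B_{ij}\|_{ij}^2$.

The entries of $E_a$ are $O(K^{-1/2})$ in $L^2$. The same holds in every $L^r$, $r<\infty$, because these norms are equivalent on Gaussian polynomials of bounded degree [8, Chapter 5]. By Hölder's inequality, each entry $G(k)$ of the remainder is $O(1/K)$ in $L^2$. It has degree at most $2N+2$ and depends on a window of $W=O(K)$ times. We claim that

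$$\operatorname{Var}\sum_{k=1}^TG(k)\le2W\kappa^{2N+2}\,T\operatorname{Var}G(0).$$

Indeed, a homogeneous Wick polynomial of degree $m$ with symmetric coefficient tensor $h$ has variance $m!\,h^T\Gamma^{\otimes m}h$. Here $\Gamma$ is the covariance matrix of the variables, whose eigenvalues lie between $\min\inf f_i$ and $\max\sup f_i$. Time shifts of $h$ that differ by at least $W$ have disjoint supports, so the sum of $T$ consecutive shifts has squared Euclidean norm at most $2WT|h|^2$. Summing over $m$ proves the claim.

Hence the mean and the asymptotic variance of the remainder are $O(1/K)$. Let $K\to\infty$. ∎

**Remark 1.** Weights chosen from the data, with a fixed finite support and converging in probability to $b$, give the same limit law as $b$ when $Z(b)$ has distinct eigenvalues. The lower bounds below apply to them as well.

## 3. SUFFICIENT ORDERS FOR EFFICIENT SEPARATION

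Hermite interpolation by noncommutative polynomials, with general degree bounds, is developed in [9]. We need a precise degree for our particular data.

For $\phi\perp x_i-x_j$, let $e_{ij}(\phi)$ denote the data with $B_{ij}=B_{ji}=\phi$ and all other entries zero. The product rule shows that if $u(l)w(l)=0$ for $l=i,j$, then $uwu$ vanishes at $i$ and $j$, and

$$D_{ij}(uwu)=u(i)u(j)D_{ij}w.\tag{9}$$

We say that data *vanish on a line* $\ell$ if $q_i=0$ and $B_{ij}=0$ whenever $x_i,x_j\in\ell$.

**Lemma 3.** *Let $\ell$ be a line containing the largest number, $m$, of the distinct points $x_1,\dots,x_n$.*

*(a) All admissible data vanishing on $\ell$ belong to $\mathcal W_{n-1}$.*

*(b) All admissible data belong to $\mathcal W_d$ with $d=\max(n-1,2m-3)$.*

*(c) If polynomials of degree at most $\delta$ take arbitrary values at the points, all admissible data belong to $\mathcal W_{2\delta+1}$.*

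**Proof.** We first show that (a) implies (b). Take a form $t$ that is injective on $\ell$, and put $t_i=t(x_i)$. Subtracting the data of a polynomial in $t$ of degree at most $m-1$, we make $q$ vanish on $\ell$. By (8), each $B_{ij}$ with $x_i,x_j\in\ell$ is now the gradient of a form $\alpha$ vanishing on $\ell$. Let $u$ be the product of $t-t_l$ over the other $m-2$ points of $\ell$. By (9), the polynomial $u\alpha u/(u(i)u(j))$, of degree at most $2m-3$, has data $e_{ij}(B_{ij})$ on $\ell$. Subtract these data for all pairs on $\ell$ and apply (a).

We prove (a) by induction on $n$. Let $Y$ index the points off $\ell$. If $Y$ is empty, as for $n=2$, there is nothing to prove.

*Pairs in $Y$.* Suppose that $|Y|\ge2$. We have $|Y|\le n-2$, and at most $\min(m,n-m)\le n/2$ points of $Y$ are collinear. Let $j,l\in Y$ be different. By (b) for $Y$, some $w$ of degree at most $n-3$ has data $e_{jl}(\phi)$ on $Y$. Choose a form $u$ vanishing on $\ell$ and at no point of $Y$. Then $uw$ vanishes at all $n$ points, and (9) gives

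$$e_{jl}(\phi)\in\mathcal W_{n-1}\qquad(j,l\in Y,\ \phi\perp x_j-x_l).\tag{10}$$

*Lagrange polynomials.* Let $j\in Y$, and let $\phi$ be such that the numbers $\langle\phi,x_l\rangle$ are distinct. The polynomial $\prod_{l\ne j}\langle\phi,x-x_l\rangle/\langle\phi,x_j-x_l\rangle$ has degree $n-1$. All its $B_{il}$ are multiples of $\phi$. By (8), its only nonzero data are

$$q_j=1,\qquad B_{jl}=\phi/\langle\phi,x_j-x_l\rangle\quad(l\ne j).\tag{11}$$

*These data span.* Fix a finite dimensional space $\mathcal E\subset\mathcal H$ containing the $x_i$ and the $B_{ij}$ to be interpolated. Let $\mathcal V$ be the space of admissible data that vanish on $\ell$ and have all $B_{ij}\in\mathcal E$. Let $\Phi$ be a linear functional on $\mathcal V$ that annihilates (10) and (11) for $\phi\in\mathcal E$. It suffices to show that $\Phi=0$.

On $\mathcal V$, $B$ determines $q$. Thus $\Phi=\sum\langle v_{ij},B_{ij}\rangle$ with $v_{ij}\in\mathcal E$, the sum running over unordered pairs not contained in $\ell$. By (10), $v_{jl}$ is a multiple of $x_j-x_l$ for $j,l\in Y$. Then (11) shows that, for each $j\in Y$, the rational function

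$$\phi\mapsto\sum_{i:\,x_i\in\ell}\frac{\langle v_{ij},\phi\rangle}{\langle x_j-x_i,\phi\rangle}$$

is constant on $\mathcal E$. No two denominators are proportional, since $x_j\notin\ell$. Each denominator therefore divides its numerator.

So every $v_{ij}$ is a multiple of $x_i-x_j$, and by (8) $\Phi$ is a linear function of $(q_j)_{j\in Y}$. By (11) it vanishes at each coordinate vector. This proves (a).

For (c), fit $q$ in degree $\delta$. What remains is a sum of data $e_{ij}(\phi)$. Take $u$ of degree at most $\delta$, equal to 1 at $x_i,x_j$ and to 0 at the other points. Take a form $\alpha$ with gradient $\phi$ that vanishes at $x_i,x_j$. By (9), $u\alpha u$ has data $e_{ij}(\phi)$. ∎

**Theorem 1.** *In model (1) with (DAF):*

*(a) $\rho_N=1$ for $N\ge n-2$;*

*(b) $\rho^\circ_N=1$ for $N\ge2n-4$;*

*(c) if (LIAF) holds, then $\rho_N=\rho_N^\circ=1$ for $N\ge\min(2,n-2)$.*

**Proof.** By Lemma 2 it suffices to find distinct $q_i$ for which the admissible data

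$$B_{ij}=(q_i-q_j)\phi_{ij}/I_{ij}\tag{12}$$

belong to $\mathcal W_{N+1}$. Part (b) follows from Lemma 3(b), since $m\le n$. Under (LIAF), Lemma 3(b) applies with $m=2$ and Lemma 3(c) with $\delta=1$. This gives (c).

For (a) we choose $q$ specially on the line $\ell$ of Lemma 3. Here $x_i=f_i$ and $\phi_{ij}=1/f_j-1/f_i$. Let $h$ be a direction vector of $\ell$, let $t$ be a form with $\langle\nabla t,h\rangle=1$, and put $t_i=t(x_i)$. Choose $G(t)=\sum_{a=0}^{m-1}G_at^a$, with $G_a\in\mathcal H$, such that $G(t_i)=1/f_i$ on $\ell$. Let $\alpha_a$ be the form that vanishes on $\ell$ and has gradient $G_a-\langle G_a,h\rangle\nabla t$. Consider

$$w=\sum_{a=0}^{m-1}\Big(\langle G_a,h\rangle\,t^a+\sum_{e=0}^{a-1}t^e\alpha_at^{a-1-e}\Big).$$

Its degree is at most $m-1\le n-1$. For $x_i,x_j\in\ell$, the product rule gives

$$D_{ij}w=\sum_aG_a\frac{t_i^a-t_j^a}{t_i-t_j}=-\frac{\phi_{ij}}{t_i-t_j}.$$

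Put $q_i=w(i)$ on $\ell$. By (8), $q_i-q_j=-I_{ij}/(t_i-t_j)\ne0$, so $w$ has the data (12) on $\ell$. Extend $q$ by any distinct values off $\ell$. The difference between (12) and the data of $w$ is admissible and vanishes on $\ell$. It belongs to $\mathcal W_{n-1}$ by Lemma 3(a). ∎

**Remark 2.** The construction resembles a one-step correction of a consistent estimator, except that the correction is made inside the matrix, before the EVD. A loss equal to 1 is an infimum, and approaching it may require long delays.

## 4. SOURCES FOR WHICH LOWER ORDERS FAIL

None of the orders in Theorem 1 can be reduced.

**Theorem 2.** *Let $n\ge3$ and $K>0$. Each of the following holds for some family of $n$ unit variance sources in model (1):*

*(a) (DAF) holds and $\rho_N,\rho^\circ_N\ge K$ for all $N<n-2$;*

*(b) (DAF) holds and $\rho^\circ_N>1$ for all $N<2n-4$;*

*(c) (LIAF) holds and $\rho_N,\rho_N^\circ\ge K$ for all $N<\min(2,n-2)$.*

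**Proof of (a) and (c).** We arrange that almost all information about a pair $i<j$ lies in the $i$-th frequency band.

Let $R\ge4$, $t_i=R^{2i}$ and $\mu=\sum_{a=1}^{n-1}R^{a-n}<1/3$. Partition $[-\pi,\pi]$ into symmetric sets: $\Omega_0$ of normalized measure $1/2$, $\Omega_a$ of measure $R^{a-n}$ for $1\le a<n$, and a remainder $\Omega_*$. For $\eta>0$ define

$$f_i=\begin{cases}t_a+t_i&\text{on }\Omega_a,\ 1\le a<n,\\ R^{4n}-2\mu t_i+\xi_i&\text{on }\Omega_0,\\ \eta&\text{on }\Omega_*.\end{cases}$$

For (a) take $\xi_i=0$. For (c) take nonzero even functions $\xi_i$ with zero mean, $|\xi_i|\le1$ and disjoint supports in $\Omega_0$. The spectra are distinct and have equal integrals, so (DAF) holds and a common rescaling gives unit variance. In case (c), if $\sum\gamma_if_i$ is constant, then $\sum\gamma_i\xi_i$ is constant on $\Omega_0$ and hence zero. Thus (LIAF) holds.

Fix $i<j$. The function $h=(f_i-f_j)/(t_i-t_j)$ equals 1 on $\Omega_1,\dots,\Omega_{n-1}$, has $|h|\le1$ on $\Omega_0$ and vanishes on $\Omega_*$. Put $J_a=\int_{\Omega_a}h^2/(f_if_j)$ and $J=\sum_{a=0}^{n-1}J_a=I_{ij}/(t_i-t_j)^2$. Then

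$$J_i\ge\frac{R^{-n-i}}{4t_j},\qquad J_0\le R^{-6n},\qquad J_a\le\frac{R^{a-n}}{\max(t_a,t_i)\,t_j}\quad(a\ge1).$$

For $a\ne i$ these give $J_a\le R^{-n-i-1}/t_j\le4J/R$.

Take any weight with distinct eigenvalues. Put $\rho=\max I_{ij}V_{ij}$ and $\theta_{ij}=(\lambda_i-\lambda_j)/(t_i-t_j)$. By (4),

$$\|B_{ij}\|_{ij}^2\le\rho\,\theta_{ij}^2/J,\qquad\sum_{a=0}^{n-1}\int_{\Omega_a}B_{ij}h=\theta_{ij}.$$

By the Cauchy–Schwarz inequality, each summand with $a\neq i$ has modulus at most $2\sqrt{\rho/R}\,|\theta_{ij}|$. With $\epsilon=2n\sqrt{\rho/R}$ and the Kronecker symbol $\delta_{ia}$, we obtain

$$\Big|\int_{\Omega_a}B_{ij}-\delta_{ia}\theta_{ij}\Big|\le\epsilon|\theta_{ij}|\qquad(i<j,\ 1\le a<n).\tag{13}$$

If $\epsilon<1/n$, the matrix $(\theta_{in}^{-1}\int_{\Omega_a}B_{in})_{1\le i,a<n}$ is strictly diagonally dominant, so $B_{1n},\dots,B_{n-1,n}$ are linearly independent. In case (a), $f_i$ is affine in $t_i$. By Lemma 1 these vectors are then values of a polynomial of degree at most $N$ in one variable, and span at most $N+1$ dimensions. Hence $N<n-2$ forces $\epsilon\ge1/n$, that is, $\rho\ge R/(4n^4)$. The same conclusion holds in case (c) for $N=0$, when all $B_{ij}$ coincide.

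There remains case (c) with $N=1$ and $n\ge4$. By Lemma 1 and symmetry, $B_{ij}=u_i+u_j$ for some $u_i\in\mathcal H$. Thus

$$B_{12}+B_{34}=B_{13}+B_{24}=B_{14}+B_{23}.$$

Let $\Theta=\max_{i<j\le4}|\theta_{ij}|>0$. Integrating over $\Omega_3,\Omega_2,\Omega_1$ and using (13), we find that each of

$$|\theta_{34}|,\quad|\theta_{24}|,\quad|\theta_{23}|,\quad|\theta_{12}-\theta_{13}|,\quad|\theta_{12}-\theta_{14}|$$

is at most $4\epsilon\Theta$. By definition, $\theta_{12}-\theta_{13}=\frac{t_3-t_2}{t_3-t_1}(\theta_{12}-\theta_{23})$, and the fraction exceeds $1/2$. So $|\theta_{12}|\le12\epsilon\Theta$ and $\Theta\le16\epsilon\Theta$. This gives $\rho\ge R/(1024n^2)$.

Finally,

$$I^\circ_{ij}=I_{ij}-\Big(\int\frac{f_i-f_j}{f_if_j}\Big)^2\Big/\int\frac1{f_if_j}.$$

Only the last integral depends on $\eta$, and it tends to infinity as $\eta\to0$. For small $\eta$ we get $I^\circ_{ij}\ge I_{ij}/2$ for all pairs, and so $\rho_N^\circ\ge\rho_N/2$. Taking $R$ large proves (a) and (c).

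**Proof of (b).** Put $t_i=i/n$ and $f_i=g+t_ih$. First regard $(g,h)$ as a point of the region $|h|<g$, and consider two lists of rational functions:

1. $1/f_i$ and $h/f_i$, for $i\le n$;
2. $h$ and $h^e/(f_if_n)$, for $i<n$ and $e=0,1,2$.

Each list is linearly independent. Its members are homogeneous, and those of equal degree are distinguished by their poles along $f_i=0$. Choose finitely many points $(g_\beta,h_\beta)$ on which both lists remain independent, with both signs of $h_\beta$ present.

Now let $g,h$ be even step functions taking these values on sets of measures $\mu_\beta>0$. We require $\sum\mu_\beta=1$ and $\sum\mu_\beta h_\beta=0$, and choose the $\mu_\beta$ at the end. The variances are equal and (DAF) holds. Define

$$G_{ij}=\int\frac1{f_if_j}\begin{pmatrix}1&h\\h&h^2\end{pmatrix}.$$

In the robust case, $\psi_{ij}=(t_i-t_j)\phi_{ij}/I^\circ_{ij}$ is a combination of $1/(f_if_j)$ and $h/(f_if_j)$ with $\int\psi_{ij}=0$ and $\int\psi_{ij}h=1$. Therefore

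$$\psi_{ij}=(1,h)\,G_{ij}^{-1}(0,1)^T/(f_if_j).$$

Suppose that $\rho^\circ_{2n-5}=1$. Take a minimizing sequence of weights, scaled so that $\max_i|\lambda_i-\lambda_n|=1$. Along a subsequence $\lambda_i-\lambda_n\to q_i$, with $q_n=0$ and $q\ne0$. By (7), $B_{ij}\to\psi_{ij}(q_i-q_j)/(t_i-t_j)$.

Let $a_i=\prod_{l\ne i}(t_i-t_l)^{-1}$, so that $\sum a_it_i^e=0$ for $0\le e\le n-2$. By Lemma 1, $(t_i-t_j)^2B_{ij}$ is a polynomial in $(t_i,t_j)$ of total degree at most $2n-3$, vanishing on the diagonal. Each of its monomials has degree at most $n-2$ in one variable. Hence $\sum_{i\ne j}a_ia_j(t_i-t_j)^2B_{ij}=0$, and in the limit

$$\sum_{i\ne j}a_ia_j(t_i-t_j)(q_i-q_j)\psi_{ij}=0 .$$

Multiply by $h$ and use $(t_i-t_j)h/(f_if_j)=1/f_j-1/f_i$. Since the first list is independent, the coefficient of each $h/f_i$ vanishes:

$$\sum_{j\ne i}a_j(G_{ij}^{-1})_{22}\,(q_i-q_j)=0\qquad(i<n).\tag{14}$$

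It remains to choose the $\mu_\beta$ so that this system in $q_1,\dots,q_{n-1}$ is nonsingular.

Put $Y_i=(t_i-t_n)G_{in}$ for $i<n$, and $Y_n=0$. The identity $(t_i-t_n)f_j-(t_j-t_n)f_i=(t_i-t_j)f_n$ gives $G_{ij}=(Y_i-Y_j)/(t_i-t_j)$. Since the second list is independent, the linear map $(\mu_\beta)\mapsto(Y_1,\dots,Y_{n-1})$ sends the real hyperplane $\sum\mu_\beta h_\beta=0$ onto all tuples of symmetric $2\times2$ matrices.

At the tuple $Y_i=\begin{pmatrix}1&i\\i&0\end{pmatrix}$, $i=1,\dots,n-1$, all $G_{ij}$ are invertible. There $(G_{ij}^{-1})_{22}=0$ for $i,j<n$, while $(G_{in}^{-1})_{22}\ne0$, so (14) is diagonal and nonsingular. The determinant of (14) is thus a nonzero homogeneous rational function on the hyperplane. It is nonzero at some positive vector, which we normalize to have sum 1. For these measures (14) gives $q=0$, a contradiction. ∎

The order $2n-2$ is needed even for very simple sources. Call the sources MA($L$) if $r_i(p)=0$ for $p>L$.

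**Corollary 1.** *For unit variance MA($L$) sources in model (1) with (DAF), let $N^*$ be the least $N$ with $\rho_N=1$. If $L=1$, then always $N^*=n-2$. For any $L$ and Lebesgue almost all admissible autocorrelations, $\delta-1\le N^*\le2\delta$, where $\delta$ is the least integer with $\binom{\delta+L}{L}\ge n$.*

**Proof.** The $f_i$ are polynomials in $\cos\omega$. Their reciprocals are linearly independent if these polynomials are pairwise coprime and at most one is constant. This holds always for $L=1$ and almost always in general.

In that case the $\phi_{in}=1/f_n-1/f_i$, $i<n$, are independent. If $\rho_N=1$, then by (7) so are the $B_{in}$ for some weight. Lemma 1 now gives $\binom{N+L}L\ge n-1$, which yields both lower bounds.

The upper bound for $L=1$ is Theorem 1(a). Almost every set of $n\le\binom{\delta+L}L$ points of $\mathbb R^L$ admits interpolation in degree $\delta$. Lemmas 3(c) and 2, applied to (12), then give $N^*\le2\delta$. ∎

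The arbitrarily large losses in Theorem 2 use spectra with large $\kappa$. The next theorem shows that, even for almost white sources, a loss bounded independently of $n$ can require order proportional to $n$.

**Theorem 3.** *For all $n\ge2$, $N\ge0$ and $0<\epsilon\le1/4$ there are $n$ unit variance MA(2) sources in model (1), with (DAF) and $|f_i-1|\le\epsilon$, such that*

$$\rho_N,\ \rho_N^\circ\ \ge\ 2^{-30}\Big(\frac n{N+1}\Big)^4 .$$

*For all sources with (DAF), both losses are at most $\kappa^2\binom n2^2$. Thus the growth $n^4$ is exact when $N$ and a bound $\kappa_0>1$ on $\kappa$ are fixed.*

**Proof.** By Bang's plank theorem [2], for any $M$ unit vectors in a real Hilbert space there is a unit vector whose inner product with each has modulus at least $1/M$. Apply this to the $M=\binom n2$ normalized differences $x_i-x_j$, obtaining $\phi\in\mathcal H$. The upper bound follows from Lemma 2 for the form $\langle\phi,\cdot\rangle$, since $I_{ij}\|\phi\|_{ij}^2\le\kappa^2\|x_i-x_j\|^2$.

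The lower bound is below 1 if $n<8(N+2)$. Otherwise let $m$ be the largest power of two with $8m(N+2)\le n$. Then $m\ge n/(32(N+1))$, and it suffices to prove the bound $m^4/1024$.

*A set of directions.* For $0\le a\le\log_2m$ put $m_a=m/2^a$ and $\Delta_a=16^a/m^2$. With $e$ ranging over integers, define

$$S=\bigcup_a\{-e\Delta_a:0\le e<m_a\},\qquad S'=\bigcup_a\{em_a\Delta_a:|e|\le m_a\}.$$

Then $|S|+|S'|\le8m$, and $S'-S$ contains all multiples of $\Delta_a$ in $[-4^a,4^a]$, including the endpoints. We claim that for every $\beta\in\mathbb R^2$ some $\sigma\in S'-S$ satisfies

$$|\beta\cdot(\sigma,1)|\le16m^{-2}|\beta|\,|(\sigma,1)|.\tag{15}$$

By scaling and continuity, assume that $\beta=(1,-y)$. We must bound $|\sigma-y|/\sqrt{(1+\sigma^2)(1+y^2)}$.

- If $|y|\le1$, rounding to a multiple of $\Delta_0$ gives at most $m^{-2}$.
- If $4^{a-1}<|y|\le4^a$ with $1\le a\le\log_2m$, rounding away from zero to a multiple of $\Delta_a$ gives at most $\Delta_a/y^2\le16m^{-2}$.
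- If $|y|>m^2$, taking $\sigma=m^2\operatorname{sign}y$ gives at most $m^{-2}$.

*The sources.* Identify $(t,y)$ with the spectrum $1+t\cos\omega+y\cos2\omega$. Fix a set $C$ of $N+2$ numbers in $(-\epsilon/2,\epsilon/2)$. For small $\delta>0$ take the points

$$(\tau+\delta s,\,0),\qquad(\tau+\delta s',\,\delta)\qquad(\tau\in C,\ s\in S,\ s'\in S').$$

Add further distinct points near the origin to make $n$ in all. Suppose that, along a sequence $\delta\to0$, there are weights of order $2N+2$, robust or not, with $\max I^\circ_{ij}V_{ij}\le m^4/1024$. Since $I_{ij}\ge I^\circ_{ij}$, a contradiction will prove both bounds.

Evaluate the polynomial $P$ of Lemma 1 at $(t,0)$ and $(t',\delta)$. Let $Q_\delta(t,t')\in\mathbb R^2$ consist of the coefficients of $\cos\omega$ and $\cos2\omega$ in the result. It is a polynomial of degree at most $N$. For two sources at such points, put $d=(t'-t,\delta)$. Their eigenvalues differ by $Q_\delta\cdot d/2\neq0$, and

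$$\|B_{ij}\|_{ij}^2\ge\tfrac12(1-\epsilon)^2|Q_\delta|^2,\qquad I_{ij}^\circ\ge\tfrac12(1+\epsilon)^{-2}|d|^2 .$$

As $32(1-\epsilon)/(1+\epsilon)>19$, every such pair satisfies

$$|Q_\delta\cdot d|\ge19m^{-2}|Q_\delta|\,|d|.\tag{16}$$

*Passing to the limit.* The polynomial $Q_\delta\cdot d$ has degree at most $N+1$. On a product grid with at least $N+2$ values of each variable, it is a function of $t'$ minus a function of $t$. It therefore has this form identically.

Normalize the coefficient vector of $Q_\delta$ and pass to a subsequential limit $Q=(Q_1,Q_2)\ne0$. Then $(t'-t)Q_1$ has the same form and vanishes on the diagonal. So

$$(t'-t)Q_1(t,t')=u(t')-u(t)$$

for a polynomial $u$.

For two sources near the same $\tau\in C$ we have $d=\delta(\sigma,1)$, and every $\sigma\in S'-S$ occurs. By (15), the limit of (16) forces $Q(\tau,\tau)=0$. As $|C|>N$, we get $Q(t,t)\equiv0$. Hence $u'(t)=Q_1(t,t)=0$, and so $Q_1\equiv0$.

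For different $\tau,\tau'\in C$, the limit of (16) is $|Q_1(\tau,\tau')|\ge19m^{-2}|Q(\tau,\tau')|$. Thus $Q$ vanishes on all of $C\times C$, and so identically. This is a contradiction. ∎

**Remark 3.** Multiplying $b$ by a constant widens the eigenvalue gaps but leaves every $V_{ij}$ unchanged. Theorems 2 and 3 concern the best possible weight, so no procedure for dispersing the eigenvalues of $Z(b)$, such as that of [5, Section 4], can avoid them.

## 5. CONCLUSIONS

For orthogonal mixtures of Gaussian sources with spectra bounded above and away from zero, we have found the exact worst-case orders at which one EVD can approach the Cramér–Rao bound. They are $2n-2$ under (DAF), $4n-6$ for robust weights, and $\min(6,2n-2)$ under (LIAF). With arbitrary delays, the worst-case loss falls from infinity to 1 in a single step.

We have not determined whether the robust loss is unbounded for $n-2\le N\le2n-5$, or whether the dependence on $N$ in Theorem 3 is optimal. Blind selection of the weights and their behavior at finite sample size also remain to be studied.
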